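# SHORTEST AUGMENTING PATHS CAN NEED $n(\log n)^{2-o(1)}$ REPLACEMENTS IN ONLINE BIPARTITE MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ clients of a bipartite graph arrive one by one, and let each be matched to a server along a shortest augmenting path. Chaudhuri, Daskalakis, Kleinberg and Lin conjectured that this rule reassigns clients only $O(n\log n)$ times in total. Bernstein, Holm and Rotenberg proved the bound $O(n\log^2 n)$ by following the lexicographically optimal base of the polymatroid of server loads. We disprove the conjecture and show that their bound is tight up to a factor $O((\log\log n)^2)$. We give a distribution of instances of maximum degree three on which the rule, with any online method of breaking ties, makes $\Omega(n(\log n/\log\log n)^2)$ replacements with probability tending to one. The same lower bound holds for flows in a fixed unit-capacity network with $n$ arcs, when supplies increase one unit at a time and the flow is changed as little as possible at each step. The results concern these greedy rules and not arbitrary online algorithms.

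## 1. Introduction

Grove, Kao, Krishnan and Vitter [7] introduced the following problem. A set $E$ of servers is given, and $n$ clients arrive in succession, each with the list of servers adjacent to it. A maximum matching must be held after every arrival. Moving a matched client to another server is a *replacement*, and the total number of replacements is to be kept small. The natural method is the *shortest-augmenting-path rule* (SAP), which admits each new client with as few replacements as possible.

It is shown in [7] that $\Omega(n\log n)$ replacements can be forced, and that $O(n\log n)$ suffice when clients have degree at most two. Chaudhuri, Daskalakis, Kleinberg and Lin [5] proved the bound $O(n\log n)$ for SAP under a random order of arrival, and conjectured it for every graph and every order. Bosek, Leniowski, Sankowski and Zych obtained $O(n^{3/2})$ in general by another rule [2], and later proved the conjecture for trees [3]. Bernstein, Holm and Rotenberg [1] proved that SAP always makes $O(n\log^2 n)$ replacements, and this was extended to matroid intersection in [4]. We know of no earlier lower bound of larger order than $n\log n$.

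The analysis in [1] is a sensitivity analysis of a lexicographically optimal base. For $S\subseteq E$, let $\rho(S)$ be the number of clients present that have a neighbour in $S$. The bases of the polymatroid $(E,\rho)$ are the server loads of the fractional assignments. The balanced loads used in [1] form the lexicographically optimal base in the sense of Fujishige [6], for uniform weights; they are also the demand vector of an optimal flow of Megiddo [9]. This base increases monotonically as clients arrive. A client adjacent to a server of load at most $1-\varepsilon$ has an augmenting path of length $O(\varepsilon^{-1}\log n)$, and there are $O(\log n)$ relevant scales of $\varepsilon$. The conjecture asserts that these two logarithms are never both incurred.

We show that both are incurred, each up to a factor $\log\log n$, already in graphs of maximum degree three and for every online method of breaking ties (Theorem 4.2). The worst case of SAP is therefore $n(\log n)^{2-o(1)}$, and the lexicographically optimal base gives the right exponent.

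Section 3 proves the bound for flows in a network with many sources. There every shortest path is unique, and an explicit potential certifies it. Section 4 transfers the bound to matchings. Making shortest paths cross the same arcs back and forth is an idea of Zadeh [10] for the static maximum-flow problem. Section 4 also uses the correspondence of Ingleton and Piff [8] between disjoint paths and matchings.

## 2. Definitions and Preliminaries

A *network* is a finite acyclic directed graph, with parallel arcs allowed, together with a *sink* $o$ that no arc leaves. Every arc $a$ has capacity one and a positive integer length $\ell(a)$. An arc entering $o$ is an *outlet*. The *size* of the network is $\sum_a\ell(a)$. For vectors indexed by the arcs, put

$$\|f-f'\|=\sum_a \ell(a)\,|f(a)-f'(a)|. \tag{2.1}$$

If each arc $a$ is subdivided into $\ell(a)$ arcs, the size becomes the number of arcs and (2.1) becomes the $\ell_1$ distance.

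Let $s_1,\dots,s_\nu$ be vertices other than $o$, not necessarily distinct, called *requests*. An *$i$-flow* is a real vector $f$ with $0\le f\le 1$ whose net outflow at each $v\ne o$ equals the number of occurrences of $v$ among $s_1,\dots,s_i$.

The sequence of requests is *rigid* if there are $0$–$1$ vectors $f_0=0,f_1,\dots,f_\nu$ such that, for each $i\geq1$, $f_i$ is the unique $i$-flow nearest to $f_{i-1}$ in the distance (2.1). Its *cost* is $\sum_i\|f_i-f_{i-1}\|$.

For a $0$–$1$ vector $f$, the *residual graph* contains $a$ if $f(a)=0$ and the reverse of $a$ if $f(a)=1$. In both cases the residual arc has length $\ell(a)$. Given a real function $\pi$ on the vertices, the *drop* of a residual arc from $u$ to $v$ is $\pi(u)-\pi(v)$. The arc is *tight* if its drop equals its length.

**Lemma 2.1** : Let $f$ be a $0$–$1$ valued $(i-1)$-flow and $P$ a residual path from $s_i$ to $o$. Suppose that for some $\pi$

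(i) no residual arc has a drop greater than its length;

(ii) the tight residual arcs leaving vertices of $P$ are exactly the arcs of $P$.

Then sending one unit along $P$ gives the unique $i$-flow nearest to $f$.

(Proof) For any $i$-flow $f'$, the numbers $|f'(a)-f(a)|$ form a unit flow from $s_i$ to $o$ in the residual graph. By (i),

$$\|f'-f\|\ge\pi(s_i)-\pi(o),$$

with equality exactly when this unit flow uses only tight arcs. Tight arcs contain no directed cycle, since lengths are positive. In the case of equality, the unit flow is therefore a convex combination of paths of tight arcs from $s_i$ to $o$. By (ii), $P$ is the one and only such path. Q.E.D.

In all our matching instances every client can be matched. An *online SAP algorithm* augments, at each arrival, along a shortest alternating path from the new client to a free server. Its choice among shortest paths may be random and may depend on the whole past, but not on future arrivals.

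For matchings $M$ and $M'$, let $d(M,M')$ be the number of clients matched by $M$ that do not have the same server in $M'$.

**Lemma 2.2** : Let $M$ be a matching of all earlier clients, and let SAP produce $M'$ when a new client arrives. Then $d(M,M')\le d(M,M'')$ for every matching $M''$ of all clients present. Every server covered by $M$ is covered by $M'$.

(Proof) The component of $M\triangle M''$ containing the new client is an augmenting path, and every earlier client on it is counted by $d(M,M'')$. This gives the first assertion. The second holds for any augmentation. Q.E.D.

## 3. A Network with Long Shortest Paths

The network consists of many long paths, called rows, joined by short links. Requests come in $q$ stages. In each stage a third of every row is reversed $q$ times, and the number of rows and their length are $q^{O(q)}$.

Fix an even integer $q\ge4$ and put $X=q^{3q}$. For $k,j\in\{1,\dots,q\}$ define

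$$h_k=q^{3k},\qquad \lambda_k=h_k/q^2,\qquad e_{k,j}=2\lambda_k+(j-1)(h_k+\lambda_k). \tag{3.1}$$

Then

$$e_{k,q}+h_k=qh_k+(q+1)\lambda_k<2qh_k,\qquad e_{i,j}\ge 2qh_k\quad(i>k). \tag{3.2}$$

Define also

$$g_j=q^{3(q-j)}\quad(2\le j\le q),\qquad \tau_1=0,\qquad \tau_j=g_2+\dots+g_j. \tag{3.3}$$

Note that $\tau_q\le 2q^{3q-6}\le X/q^5$.

The rows are indexed by $Q=\{1,\dots,X\}^2$. With stage $k$ we associate a linear function and a vector,

$$\theta_k(x)=kx_1+x_2,\qquad v_k=(1,\,1-k).$$

Since $\theta_k(v_i)=k+1-i$, we have

$$\theta_k(v_i)>0\ \ (i<k),\qquad \theta_k(v_k)=1,\qquad \theta_k(v_i)\le0\ \ (i>k). \tag{3.4}$$

**Construction of the network and the requests**

1° The vertices are $o$ and the pairs $(x,p)$ with $x\in Q$ and $p\in\{0,1,\dots,3X\}$. For $p\ge1$ there is a *row arc* of length one from $(x,p)$ to $(x,p-1)$.

2° For each stage $k$ and each integer $c$ with $0\le c<X/h_k$, put $p_0=3ch_k$ and $p_1=(3c+1)h_k$. We suppress the dependence on $(k,c)$ and read the subscript of $p$ modulo 2. The part of row $x$ between positions $p_0$ and $p_1$ is the *segment* $(k,c,x)$. Segments of one stage are vertex-disjoint.

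3° For each segment $(k,c,x)$ and each $j\in\{1,\dots,q\}$, add an arc $a(k,c,x,j)$ leaving $(x,p_{j-1})$. If $j\ge2$ and $x+g_jv_k\in Q$, it is a *link* of length $\lambda_k$ to $(x+g_jv_k,\,p_{j-1})$. Otherwise it is an outlet of length $e_{k,j}$.

4° The *passage* $(k,c,x,j)$ runs along the segment from $(x,p_j)$ to $(x,p_{j-1})$ and then takes the arc $a(k,c,x,j)$. Its *date* is $\theta_k(x)+\tau_j$. If it ends with a link, its *successor* is the passage $(k,c,x+g_jv_k,j-1)$. The successor starts where the link ends and, by (3.3) and (3.4), has the same date.

5° A passage has at most one successor and at most one predecessor. Hence the passages are partitioned into maximal chains, called *routes*. A route visits distinct rows and ends at $o$. Order the routes by stage, within a stage by date, and otherwise arbitrarily. The requests are their initial vertices, in this order.

The network is acyclic, since links increase $x_1$ while row arcs keep $x$ and decrease $p$.

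**Lemma 3.1** : The size of the network lies between $3X^3$ and $5X^3$. The total length of the routes is at least $q^2X^3$.

(Proof) The row arcs have total length $3X^3$. Stage $k$ has $X^3/h_k$ segments, so the links have total length at most

$$\sum_k (X^3/h_k)\,q\lambda_k=X^3.$$

The outlets with $j=1$ have total length $\sum_k(X^3/h_k)\,2\lambda_k=2X^3/q$.

For fixed $k$ and $j\ge2$, at most $kg_jX$ points $x\in Q$ satisfy $x+g_jv_k\notin Q$. Thus, for fixed $(k,c)$, there are at most $q\tau_qX\le X^2/q^4$ outlets with $j\ge2$. By (3.2), all such outlets together have length at most

$$\sum_k (X/h_k)(X^2/q^4)\,2qh_k=2X^3/q^2 .$$

The first assertion follows, since $2/q+2/q^2\le1$. Finally, each of the $q$ stages has $qX^3/h_k$ passages, each of length greater than $h_k$. Q.E.D.

**Lemma 3.2** : Start from the zero flow and send one unit along each route in turn. Then each route is a residual path when its turn comes.

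(Proof) Every link and every outlet belongs to exactly one passage, which uses it forwards.

Suppose that the row arcs carry no flow at the start of stage $k$. A segment of that stage is traversed by its passages $j=1,\dots,q$ in this order, because their dates increase strictly. Those with odd $j$ go from $p_1$ to $p_0$, in the direction of the row arcs, and those with even $j$ go back. So every traversal is possible. Since $q$ is even, the row arcs again carry no flow at the end of the stage. The lemma follows by induction on $k$. Q.E.D.

We next construct the potential. Fix $k$, and write $h,\lambda,e_j$ for $h_k,\lambda_k,e_{k,j}$. Define two continuous functions $F_0,F_1$ on the real line, with subscripts again read modulo 2, by

$$F_{j-1}(\tau_j)=e_j,\qquad F_j(\tau_j)=e_j+h\qquad(j=1,\dots,q). \tag{3.5}$$

They are linear between consecutive $\tau_j$, and constant on $(-\infty,\tau_1]$ and on $[\tau_q,\infty)$.

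**Lemma 3.3** : The functions $F_0$ and $F_1$ have the following properties.

(i) They are nondecreasing, with values in $(0,2qh)$.

(ii) $|F_0-F_1|\le h$ everywhere.

(iii) For $2\le j\le q$, the slope of $F_{j-1}$ equals $\lambda/g_j$ on $[\tau_{j-1},\tau_j]$ and is strictly smaller to the left of $\tau_{j-1}$.

(Proof) The interval $[\tau_{j-1},\tau_j]$ has length $g_j$. On it, $F_{j-1}$ rises from $e_{j-1}+h$ to $e_j$, that is, by $\lambda$. The other function rises from $e_{j-1}$ to $e_j+h$, that is, by $2h+\lambda$. Together with (3.2), this proves (i) and the first part of (iii).

To the left of $\tau_{j-1}$, the slope is either zero or, for some $i$ with $2\le i<j$, at most

$$\frac{2h+\lambda}{g_i}\le\frac{(2q^2+1)\lambda}{q^3g_j}<\frac{\lambda}{g_j}.$$

Property (ii) holds at the points $\tau_j$, and hence everywhere. Q.E.D.

**Theorem 3.1** : For every even $q\ge4$ there is a network of size $m$, where $3q^{9q}\le m\le5q^{9q}$, with a rigid sequence of requests of cost at least $q^2m/5$.

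(Proof) By Lemmas 3.1 and 3.2, it suffices to verify the hypotheses of Lemma 2.1 for each route $P$ when its turn comes. Let $P$ have stage $k$ and date $t$. Call

$$\alpha(x)=t-\theta_k(x)$$

the *age* of row $x$. A passage $(k,c,x,j)$ has date $t$ exactly when $\alpha(x)=\tau_j$.

Put $\pi(o)=0$ and

$$\pi(x,p)=\begin{cases}F_0(\alpha(x))&\text{if } p\equiv0\pmod{3h},\\ F_1(\alpha(x))&\text{if } p\equiv h\pmod{3h}.\end{cases} \tag{3.6}$$

Extend $\pi$ to the other positions by linear interpolation in $p$. By Lemma 3.3(i), $0<\pi(x,p)<2qh$, and for fixed $p$ the value $\pi(x,p)$ is a nondecreasing function of the age of $x$.

At this moment all links and outlets of earlier stages have been used, and none of those of later stages. The residual arcs fall into four classes.

(a) *Row arcs, in either direction.* By Lemma 3.3(ii), the drop is at most $1$ inside a segment of stage $k$. It is at most $1/2$ elsewhere, where the interpolation is over intervals of length $2h$.

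(b) *Reversed links of stages $i\le k$, and links of stages $i>k$.* Such an arc keeps the position $p$. It changes the row by a positive multiple of $-v_i$ in the first case, and of $v_i$ in the second. By (3.4), the age does not decrease. Hence the drop is at most zero.

(c) *Reversed outlets, and outlets of stages $i>k$.* The former have negative drop. The latter have drop less than $2qh$ and, by (3.2), length at least $2qh$.

(d) *Unused arcs $a(k,c,x,j)$.* The corresponding passage has date at least $t$, so $\alpha=\alpha(x)\le\tau_j$. If the arc is an outlet, its drop is

$$F_{j-1}(\alpha)\le F_{j-1}(\tau_j)=e_j. \tag{3.7}$$

If it is a link, its drop is, by Lemma 3.3(iii),

$$F_{j-1}(\alpha)-F_{j-1}(\alpha-g_j)\le\lambda. \tag{3.8}$$

In both cases equality holds when $\alpha=\tau_j$. By Lemma 3.3(iii), both inequalities are strict when $j\ge2$ and $\alpha\le\tau_{j-1}$.

This proves condition (i) of Lemma 2.1, and shows that no arc of class (b) or (c) is tight.

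For condition (ii), let $(k,c,x,j)$ be a passage of $P$, so that $\alpha(x)=\tau_j$. By (3.5), the potential falls from $e_j+h$ to $e_j$ along its $h$ row arcs, which are therefore tight. Its last arc is tight by (d).

Consider any other residual arc of class (a) or (d) that leaves a vertex of this segment. If it is a row arc, it lies outside the segments of stage $k$, and its drop is at most $1/2$. Otherwise it is $a(k,c,x,j')$ with $j'>j$, since those with $j'<j$ have been used. Then $\alpha(x)=\tau_j\le\tau_{j'-1}$, so it is not tight by (d).

Every vertex of $P$ other than $o$ lies in the segment of one of its passages, and the arcs leaving $o$ are of class (c). Hence condition (ii) holds. Q.E.D.

**Remark 3.1** : In Theorem 3.1 we have $q=\Theta(\log m/\log\log m)$. After subdivision we obtain a fixed network with $m$ arcs of capacity one. As its supply vector increases, always passing to the nearest feasible flow changes the flow by $\Omega(m(\log m/\log\log m)^2)$ in total $\ell_1$ distance. This holds even when fractional flows are permitted.

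**Remark 3.2** : The two factors $q$ have different origins. The first comes from the geometric decrease of the $g_j$, which ensures that a chain of links reserved for later passages does not shorten the present route. The second comes from (3.4), which lets all stages share the same rows: both the reversed links of past stages and the links of future stages lead only to rows that are at least as old.

## 4. Online Matching in Graphs of Degree Three

Let a network of size $m\ge2$ and a rigid sequence $s_1,\dots,s_\nu$ of cost $C$ be given. The network has at most $m$ arcs, and $\nu\le m$ because each outlet carries at most one unit. Fix an integer $Z\ge6m^3$.

**Construction of an acyclic directed graph $D$**

1° For each arc $a$, take a directed path $W_a$ with $Z\ell(a)$ vertices. If $a$ is an outlet, add an arc from the last vertex of $W_a$ to a new *terminal* $z_a$.

2° For each request $s_i$, take a new vertex $\sigma_i$.

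3° Let $u\ne o$ be a vertex of the network. Its *inputs* are the last vertices of the paths $W_a$ with $a$ entering $u$, and the $\sigma_i$ with $s_i=u$. Its *outputs* are the first vertices of the paths $W_a$ with $a$ leaving $u$. If there are $I\ge1$ inputs and $J\ge1$ outputs, add a *switch* with vertices $\beta_{ij},\gamma_{ij}$ for $1\le i\le I$ and $1\le j\le J$. Its arcs are

$$\text{input } i\to\beta_{i1}\to\dots\to\beta_{iJ},\qquad \beta_{ij}\to\gamma_{ij},\qquad \gamma_{1j}\to\dots\to\gamma_{Ij}\to\text{output } j .$$

Any bijection from a set of inputs of $u$ to a set of its outputs is realized by vertex-disjoint paths in the switch: join input $i$ to output $j$ through the arc $\beta_{ij}\to\gamma_{ij}$. The switches have at most $2\cdot2m\cdot m=4m^2$ vertices in all. Every vertex of $D$ has in-degree and out-degree at most two. Vertices other than terminals are called *inner*.

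**Construction of the matching instance**

Every inner vertex of $D$ is a server. For every outlet $a$ there are further servers $y_{a,1},\dots,y_{a,m^2}$. The terminal $z_a$ is identified with one of these, chosen uniformly at random and independently for different outlets. The clients arrive in three groups.

1° For each outlet $a$ and each $i$ with $1\le i<m^2$, a *chain client* adjacent to $y_{a,i}$ and $y_{a,i+1}$.

2° For each inner vertex $w$, a client $c_w$ adjacent to $w$ and to the out-neighbours of $w$ in $D$. These arrive in reverse topological order.

3° For $i=1,\dots,\nu$ in turn, a client $r_i$ adjacent only to $\sigma_i$.

Every client and every server has degree at most three. The clients $c_w$ with $w$ on some $W_a$ are called *main clients*. There are $Zm$ of them, and the number of all other clients is at most

$$m^3+4m^2+2m<6m^3\le Z. \tag{4.1}$$

Call a matching *$i$-proper* if it covers every inner vertex and its clients are exactly those of the first two groups together with $r_1,\dots,r_i$. In such a matching, an inner vertex $w$ is *moved* if $c_w$ is not matched to $w$.

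**Lemma 4.1** : The following hold for every choice of the terminals.

(i) In an $i$-proper matching $M$, either all or none of the vertices of $W_a$ are moved. Putting $f_M(a)=1$ or $0$ accordingly defines an $i$-flow $f_M$.

(ii) Every $0$–$1$ valued $i$-flow equals $f_M$ for some $i$-proper $M$.

(iii) If $M$ is $(i-1)$-proper and $M'$ is $i$-proper, then

$$Z\,\|f_M-f_{M'}\|\le d(M,M')<Z\,(\|f_M-f_{M'}\|+1). \tag{4.2}$$

(Proof) (i) Let each moved vertex $w$ point to the server of $c_w$. This is an out-neighbour of $w$, and it is either moved or a terminal. No vertex is pointed to twice.

The vertices $\sigma_1,\dots,\sigma_i$ are moved, and nothing points to them. Every other moved vertex is covered by $M$, so some vertex points to it. As $D$ is acyclic, the pointers form disjoint paths from $\sigma_1,\dots,\sigma_i$ to terminals. Such a path contains all or none of $W_a$. It enters a switch from an input and leaves it through an output. Hence $f_M$ is an $i$-flow.

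(ii) At each $u\ne o$, the given flow uses equally many inputs and outputs, where $\sigma_1,\dots,\sigma_i$ count as used. Joining these through the switches gives disjoint paths from $\sigma_1,\dots,\sigma_i$ to terminals.

Match $c_w$ to the next vertex if $w$ is on one of these paths, and to $w$ otherwise. Match $r_1,\dots,r_i$ to $\sigma_1,\dots,\sigma_i$. Match the chain clients of each outlet $a$ to its $m^2-1$ servers other than $z_a$.

(iii) A main client has at most two neighbours, so its server is determined by whether its vertex is moved. The main clients therefore contribute exactly $Z\|f_M-f_{M'}\|$ to $d(M,M')$. By (4.1), the others contribute less than $Z$. Q.E.D.

**Theorem 4.1** : The above instance has at most $Z(m+1)$ clients, all of which can be matched simultaneously. Every online SAP algorithm makes at least $ZC$ replacements on it with probability at least $1-1/m$.

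(Proof) The first assertion follows from (4.1) and from Lemma 4.1(ii) applied to $f_\nu$.

After the first group has arrived, exactly one of $y_{a,1},\dots,y_{a,m^2}$ is free for each outlet $a$. Nothing revealed so far depends on the choice of the terminals. Hence the probability that some terminal is free is at most $m/m^2$. Assume that none is.

When $c_w$ arrives, $w$ is free, because no earlier client is adjacent to it. By induction, all out-neighbours of $w$ are occupied. So the unique shortest augmenting path is the edge from $c_w$ to $w$. After the second group the algorithm therefore holds a $0$-proper matching $M_0$ with $f_{M_0}=f_0$.

Suppose that it holds an $(i-1)$-proper matching $M_{i-1}$ with $f_{M_{i-1}}=f_{i-1}$, and let $M_i$ be its matching after $r_i$ arrives. By Lemma 2.2, $M_i$ is $i$-proper. By Lemma 4.1(ii), there is an $i$-proper $M''$ with $f_{M''}=f_i$. Lemma 2.2 and (4.2) give

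$$Z\,\|f_{M_i}-f_{i-1}\|\le d(M_{i-1},M_i)\le d(M_{i-1},M'')<Z\,(\|f_i-f_{i-1}\|+1).$$

The distances are integers, so $\|f_{M_i}-f_{i-1}\|\le\|f_i-f_{i-1}\|$. Rigidity now gives $f_{M_i}=f_i$, and consequently

$$d(M_{i-1},M_i)\ge Z\,\|f_i-f_{i-1}\|. \tag{4.3}$$

By induction this holds for every $i$, and summation proves the theorem. Q.E.D.

**Theorem 4.2** : For every sufficiently large $n$ there is a distribution of instances with $n$ clients and maximum degree at most three, in which all clients can be matched, such that every online SAP algorithm makes

$$\Omega\!\left(n\left(\frac{\log n}{\log\log n}\right)^{2}\right)$$

replacements with probability $1-o(1)$. The distribution and the implied constants do not depend on the algorithm.

(Proof) Let $q$ be the largest even integer with $12(5q^{9q})^4\le n$. Then

$$q=(1+o(1))\,\frac{\ln n}{36\ln\ln n}.$$

Take the network of Theorem 3.1, of size $m$, and put $Z=\lfloor n/(m+1)\rfloor$. Since $n\ge12m^4$, we have $Z\ge6m^3$ and $Zm\ge n/2$.

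Apply Theorem 4.1, and bring the number of clients up to $n$ by appending clients that each have one private server. With probability at least $1-1/m=1-o(1)$, the number of replacements is at least

$$Zq^2m/5\ge q^2n/10 .$$

Q.E.D.

**Corollary 4.1** : For every online SAP algorithm, the worst-case expected number of replacements on $n$ clients is $n(\log n)^{2-o(1)}$, both on all bipartite graphs and on those of maximum degree three. In particular, it is not $O(n\log n)$.

(Proof) The lower bound follows from Theorem 4.2 by averaging over the instances. For the upper bound we use the main theorem of [1]: for every bipartite graph with $n$ clients and every order of arrival, the augmenting paths used by SAP have total length $O(n\log^2n)$. Q.E.D.

**Remark 4.1** : The assumption that ties are broken online cannot be dropped. An algorithm that knows the final matching can give each client its final server on arrival, and this single edge is a shortest augmenting path. The degree three cannot be lowered either, by [7].

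**Remark 4.2** : The central estimate that [1] derives from the lexicographically optimal base is that $O((n\log n)/L)$ augmenting paths have length greater than $L$. This estimate is itself tight up to a factor $O(\log\log n)$, at $q$ different scales in one instance.

Indeed, the route starting with $(k,c,x,q)$ has $q$ passages whenever $x+\tau_qv_k\in Q$, which holds for at least half of the rows. By (4.3), on the event of Theorem 4.1, stage $k$ thus has at least

$$\frac{X^3}{2h_k}\ge \frac{qn}{20L_k}$$

arrivals that each cause more than $L_k=Zqh_k$ replacements.

**Remark 4.3** : Two questions remain open. For SAP, the upper and lower bounds still differ by a factor $(\log\log n)^2$. Moreover, our proof uses the requirement that every augmenting path be shortest, so it does not decide whether some other online algorithm achieves $O(n\log n)$. By Theorem 4.2, any such algorithm must sometimes make more replacements than the present arrival requires.
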